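# Proper Polynomial Learnability of Linear and Semilinear Sets in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Abe proved that semilinear sets of dimensions 1 and 2, encoded in unary, are properly learnable in Valiant's distribution-free model. Kopczyński and To extended this to every fixed dimension. We strengthen their theorem in two ways. Our learner returns a single linear set whenever the target is a single linear set, and its sample complexity does not depend on the offsets of the target. The first property settles, in every fixed dimension, Abe's open problem on the proper learnability of linear sets.

We also determine when the linear set returned can be small. In dimension at most 4 there is an Occam algorithm for linear sets. In dimension 5 and above, the minimal consistent linear set is NP-hard to approximate within any polynomial. Finally, unless $RP=NP$, unions of two linear sets cannot be learned by unions of any constant number of linear sets.

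## 1 Introduction

We study the learning of linear and semilinear subsets of $\mathbb N^m$ from random examples, in the model of Valiant [23]. A linear set has the form

$$\{b+c_1v_1+\dots+c_rv_r \mid c_1,\dots,c_r\in\mathbb N\},$$

with *offset* $b\in\mathbb N^m$ and *generators* $v_i\in\mathbb N^m$. A semilinear set is a finite union of linear sets.

The main theorem of Abe [1, Theorem 5.2] says that semilinear sets in unary are properly polynomially learnable for $m=1,2$. Section 6 of that paper leaves two problems open: the case $m\ge3$, and the proper learnability of linear sets in any dimension. Kopczyński and To [14], [22, Theorem 6.4] solved the first. We know of no earlier solution of the second. Other work has treated the teaching of linear sets [9] and the learning of unions of modules with queries [10].

The learners of [1, 22] rest on a normal form that cuts a linear set into polynomially many pieces with at most $m$ generators each. Their hypothesis is a union of such pieces even when the target is linear. We obtain a single linear set by using a normal form for the *complement* of the target.

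## 2 Results and Significance

Our main result is Theorem 5.1. Fix any dimension $m$, and let the target be a union of $k$ linear sets whose generators have entries at most $a$. We learn it properly, in polynomial time, from

$$\tilde O\!\left(\frac{k\,a^{5m^2}+\log(1/\delta)}{\epsilon}\right)$$

examples. When $k=1$ the hypothesis is always one linear set. This contains the learnability theorems of Abe and of Kopczyński and To, and answers Abe's remaining question. The exponent is of the same order as in the normal form of [22], but the offsets no longer enter the bound. They may therefore be measured in binary. By contrast, Abe showed that binary generators make prediction as hard as for DNF, even with zero offsets [1, Theorems 5.5 and 5.6].

The linear set we output may have a number of generators that grows with the magnitude of the examples. One would prefer an Occam algorithm, whose hypothesis is only polynomially larger than the target. We give one for $m\le4$, and it works even with binary examples (Theorem 5.2). For $m\ge5$ there is none unless $RP=NP$ (Theorem 5.3). The threshold has a geometric cause. The vertex-face incidences of a 3-polytope form a planar graph, whereas every two vertices of a 4-polytope may be adjacent.

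Theorem 5.3 shows that the minimal consistent linear set cannot be approximated within any polynomial, as Pitt and Warmuth [17] showed for finite automata. Abe obtained hardness for factors below 2 for semilinear sets. Here the stronger kind of hardness holds for a class that is properly learnable.

Finally, our guarantee on the number of linear sets cannot be extended beyond $k=1$. Abe [1, Corollary 5.2] showed that unions of $k\ge3$ linear sets are hard to learn properly. Theorem 5.4 covers $k=2$, even if the hypothesis may use any constant number of linear sets.

| Target | Hypothesis | Unary examples | Binary examples |
|---|---|---|---|
| linear, $m\le4$ | linear | yes (Thm 5.1) | yes (Thm 5.2) |
| linear, $m\ge5$ | linear | yes (Thm 5.1) | no (Thm 5.3) |
| two linear sets | $O(1)$ linear sets | no (Thm 5.4) | no (Thm 5.4) |
| semilinear, binary offsets | semilinear | yes (Thm 5.1) | yes (Thm 5.1) |

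*Figure 1: Polynomial learnability in fixed dimension. Target size is unary except where stated. Negative entries assume $RP\ne NP$.*

## 3 The Learnability Models

A sample consists of $\ell$ points drawn independently from an arbitrary distribution $D$ on $\mathbb N^m$ and labeled by membership in the target $L$. We write $S^+$ and $S^-$ for its positive and negative points. The error of a hypothesis $H$ is $D(H\triangle L)$.

We use the model that Abe uses for the unary encoding. A class is *polynomially learnable* if some algorithm, running in time polynomial in the total length of the sample, attains error at most $\epsilon$ with probability at least $1-\delta$ whenever $\ell\ge f(s,1/\epsilon,1/\delta)$. Here $f$ is a polynomial and $s$ is the size of the target. In particular, $f$ may not depend on the length of the examples. The learner is *proper* if its hypotheses belong to the class being learned. Examples are in unary unless we say otherwise.

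Our algorithms receive a bound $a\ge2$ on certain entries of the target. To obtain an algorithm that receives only the sample, take $a=\max(2,\lfloor\ell^\eta\rfloor)$ for a small enough constant $\eta>0$. The sample complexity remains polynomial.

The dimension is fixed throughout, and constants may depend on it. The notation $\tilde O$ hides factors polylogarithmic in its argument.

## 4 Classes of Concepts Under Consideration

For finite $V\subseteq\mathbb N^m$, let $\langle V\rangle$, $\mathbb ZV$ and $\operatorname{cone}(V)$ be the sets of combinations of $V$ with coefficients in $\mathbb N$, $\mathbb Z$ and $\mathbb R_{\ge0}$ respectively. We write $[0,a]^m$ for $\{0,\dots,a\}^m$.

**Linear bases (LB).** The pair $(b;V)$ represents the linear set $b+\langle V\rangle$.

**Semilinear basis sets (SLB).** A finite set of linear bases represents the union of their linear sets.

The *size* of a representation is the sum of all its entries. Following [1], we denote these classes by $LB(m,\mathrm{unary})$ and $SLB(m,\mathrm{unary})$.

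## 5 Technical Details

### 5.1 Normal Forms for a Linear Set and Its Complement

Put
$$\Delta(a)=m!\,a^m,\qquad T(a)=(a+1)^{2m}\Delta(a).$$
Let $\mathcal F(a)$ be the set of linear forms with integer coefficients of absolute value at most $\Delta(a)$.

We use four standard facts about a set $V\subseteq[0,a]^m$; see [21], and [20] for the decomposition in (F3). The bounds involving $\Delta(a)$ come from Cramer's rule.

* **(F1)** A point lies in $\operatorname{cone}(V)$ if and only if every form in $\mathcal F(a)$ that is nonnegative on $V$ is nonnegative at that point.
* **(F2)** If $x\in\mathbb Z^m\cap\operatorname{cone}(V)$, then $dx\in\langle V\rangle$ for some integer $1\le d\le\Delta(a)$.
* **(F3)** Each minimal dependent subset of $V$ supports a nonzero integer relation with coefficients at most $\Delta(a)$ in absolute value. Call such relations *circuits*. Every real relation $h\in\mathbb R^V$ is a nonnegative combination of at most $|V|$ circuits whose nonzero entries agree in sign with those of $h$.
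* **(F4)** The lattice $\mathbb ZV$ has index at most $\Delta(a)$ in $\mathbb Z^m\cap\operatorname{span}V$. It has a basis in the closed parallelepiped of any maximal independent subset of $V$, hence in $[0,ma]^m$.

The next lemma says that negative coefficients can be removed in directions in which a point lies deep in the cone. Its proof is the proximity argument of Cook, Gerards, Schrijver and Tardos [6].

**Lemma 5.1** *Let $U\subseteq V\subseteq[0,a]^m$ and $x\in\langle V\rangle+\mathbb ZU$. If $x-T(a)u\in\operatorname{cone}(V)$ for every $u\in U$, then $x\in\langle V\rangle$.*

**Proof.** We may assume $U\neq\emptyset$. For each $u\in U$, the point $x$ has a nonnegative real representation in which $u$ has coefficient at least $T(a)$. Averaging gives $x=\sum_v\lambda_vv$ with $\lambda\ge0$ and $\lambda_u\ge |V|\Delta(a)$ for all $u\in U$. We also have $x=\sum_vc_vv$ with $c$ integral and $c_v\ge0$ for $v\notin U$.

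Write $c-\lambda=\sum_i\mu_ig_i$ as in (F3), and put
$$c'=c-\sum_i\lfloor\mu_i\rfloor g_i=\lambda+\sum_i(\mu_i-\lfloor\mu_i\rfloor)g_i .$$
Then $c'$ is an integer representation of $x$. Since the signs agree, $c'_v$ lies between $\lambda_v$ and $c_v$. So $c'_v\ge0$ for $v\notin U$. For $u\in U$ we have $c'_u\ge\lambda_u-|V|\Delta(a)\ge0$. □

Call a pair $(w,U)$ *small* if $w\in[0,maT(a)]^m$ and $U\subseteq[0,a]^m$ is linearly independent, possibly empty. An *obstacle* is a set of one of the two forms
$$\{x\in\mathbb Z^m\mid\phi(x)<0\}\ \text{ with }\phi\in\mathcal F(a),\qquad w+\mathbb ZU\ \text{ with }(w,U)\text{ small}.$$
Let $Q$ be the number of small pairs plus $|\mathcal F(a)|$. Then $Q=O(a^{5m^2})$. The obstacles can be listed, and membership in each tested, in polynomial time.

Part (1) of the next lemma is, up to its numerical bounds, the normal form of [14, 22]. Part (2) is a quantitative version of a known description of the holes of an affine monoid; see Katthän [13, Theorem 3.1] and also [12].

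**Lemma 5.2** *Let $V\subseteq[0,a]^m$.*

1. *$\langle V\rangle$ is a union of sets $w+\langle U\rangle$ with $(w,U)$ small.*
2. *$\mathbb Z^m\setminus\langle V\rangle$ is a union of obstacles.*

**Proof.** (1) Let $c\in\mathbb N^V$ be the lexicographically least representation of $x\in\langle V\rangle$, and let $U=\{v\mid c_v\ge\Delta(a)\}$. If $U$ supported a circuit $g$, one of $c\pm g$ would be a smaller nonnegative representation. Thus $U$ is independent. With $w=\sum_{v\notin U}c_vv$, the pair $(w,U)$ is small and $x\in w+\langle U\rangle\subseteq\langle V\rangle$.

(2) Let $y\in\mathbb Z^m\setminus\langle V\rangle$. We need an obstacle that contains $y$ and misses $\langle V\rangle$. If $y\notin\operatorname{cone}(V)$, then (F1) provides one.

Otherwise, Carathéodory's theorem gives $y=\sum_{u\in U_0}\lambda_uu$ with $U_0\subseteq V$ independent and $\lambda\ge0$. Put
$$U=\{u\in U_0\mid\lambda_u\ge T(a)\},\qquad w=y-\sum_{u\in U}\lfloor\lambda_u\rfloor u .$$
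The pair $(w,U)$ is small and $y\in w+\mathbb ZU$. If this coset met $\langle V\rangle$, we would have $y\in\langle V\rangle+\mathbb ZU$. Lemma 5.1 would then give $y\in\langle V\rangle$, a contradiction. □

### 5.2 Learnability Result for Linear and Semilinear Sets

**Theorem 5.1** *For every $m\ge1$ there is a deterministic algorithm that takes $a$ and a sample, and runs in time polynomial in $a$ and the unary length of the sample. Suppose the target is a union of $k$ linear sets with generators in $[0,a]^m$ and arbitrary offsets. Then:*

1. *The output is a semilinear basis set consistent with the sample. If $k=1$, it is a single linear basis.*
2. *$\tilde O\big((k\,a^{5m^2}+\log(1/\delta))/\epsilon\big)$ examples suffice for the error to be at most $\epsilon$ with probability at least $1-\delta$.*

*If the guarantee of a single linear basis is dropped, the running time can be made polynomial in $a$ and the binary length of the sample, with offsets output in binary.*

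**Corollary 5.1** *Both $LB(m,\mathrm{unary})$ and $SLB(m,\mathrm{unary})$ are properly polynomially learnable for every $m$.*

#### 5.2.1 The Algorithm

Phase 1 is a closure computation, in the spirit of Valiant's elimination method [23] and the lattice learner of [11]. Phase 2 is Abe's set cover method, with offsets computed from the examples.

Let $X$ be one more than the largest entry in the sample.

**Phase 1.** For each $b\in[0,X]^m$ with $S^+-b\subseteq\mathbb N^m$, put
$$\Omega_b=\{y\in\mathbb N^m\mid b+y\in[0,X]^m\}.$$
Compute the least set $E_b\subseteq\Omega_b$ that contains $0$ and $S^+-b$ and obeys two rules.

* (i) If $x,y\in E_b$ and $x+y\in\Omega_b$, then $x+y\in E_b$.
* (ii) If $y\in\Omega_b$ and every obstacle containing $y$ meets $E_b$, then $y\in E_b$.

If $b+E_b$ misses $S^-$, output $(b;E_b)$ and stop.

**Phase 2.** This phase runs if no $b$ succeeds. Consider every independent $U\subseteq[0,a]^m$ and every tuple $(p_1,\dots,p_m)$ of positive examples lying in one coset of $\mathbb ZU$, with repetitions allowed. Write $p_j=p_1+\sum_{u\in U}c_{ju}u$ and put
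$$w=p_1+\sum_{u\in U}\Big(\min_jc_{ju}\Big)u .$$
Keep $(w;U)$ as a candidate if $w\in\mathbb N^m$ and $w+\langle U\rangle$ misses $S^-$. Cover $S^+$ greedily by candidates and output the cover.

#### 5.2.2 Proof of Theorem 5.1

**Running time.** Both rules are monotone and $|\Omega_b|\le(X+1)^m$. So Phase 1 takes time polynomial in $a$, $X$ and $\ell$. Phase 2 performs linear algebra on at most $Q\ell^m$ candidates, in time polynomial in $a$ and the binary length of the sample.

**Consistency in Phase 1.** All vectors are nonnegative, so the partial sums of a sum lying in $\Omega_b$ also lie in $\Omega_b$. Rule (i) therefore gives $\langle E_b\rangle\cap\Omega_b=E_b$. For $x\in[0,X]^m$ we obtain
$$x\in b+\langle E_b\rangle\iff x-b\in E_b\iff x-b\text{ lies in no obstacle disjoint from }E_b. \tag{1}$$
The second equivalence uses rule (ii) and the fact that each set $\{y\mid y_i<0\}$ is an obstacle. The first equivalence shows that any output of Phase 1 is consistent.

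**Linear targets.** Let the target be $b+\langle V\rangle$. If $S^+$ is empty, the offset $(X,\dots,X)$ succeeds. Otherwise the true offset $b$ is among those considered.

For this $b$, the initial points lie in $\langle V\rangle$. Rule (i) never leaves $\langle V\rangle$, and by Lemma 5.2(2) neither does rule (ii). Hence $E_b\subseteq\langle V\rangle$, and $b+E_b$ misses $S^-$. The algorithm therefore stops in Phase 1.

**Error in Phase 1.** Here the target need not be linear, and the successful offset may be arbitrary. Let $\mathcal H$ be the class of sets
$$\mathbb N^m\setminus\bigcup_{O\in\mathcal W}(b+O),$$
where $b\in\mathbb Z^m$ and $\mathcal W$ is a set of obstacles. This class does not depend on the sample.

The distinct translates of one obstacle are either nested or pairwise disjoint. So they have at most $t$ nonempty traces on a set of $t$ points. Thus $\mathcal H$ has at most $(t+1)^Q$ traces on such a set, and its VC-dimension is $O(Q\log Q)$.

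For a class of VC-dimension $d$, a sample of size $O((d\log(2/\epsilon)+\log(2/\delta))/\epsilon)$ ensures that, with probability at least $1-\delta/3$, all its consistent members have error at most $\epsilon/2$ [5]. By (1), an output of Phase 1 agrees on $[0,X]^m$ with a consistent member of $\mathcal H$.

It remains to bound the mass outside this box. Let $X_0\in\mathbb N$ be least with $D(\|x\|_\infty>X_0)\le\epsilon/2$. Then $D(\|x\|_\infty\ge X_0)>\epsilon/2$. So $X\ge X_0$ except with probability at most $e^{-\epsilon\ell/2}\le\delta/3$. Altogether, Phase 1 outputs a hypothesis of error above $\epsilon$ with probability at most $2\delta/3$.

**Phase 2.** By Lemma 5.2(1), the target is a union of at most $kQ$ pieces $w_0+\langle U\rangle$ with $U\subseteq[0,a]^m$ independent. Take a piece that contains a positive example. For each $u\in U$, choose a positive example in the piece with least $u$-coefficient. Complete these to an $m$-tuple of examples in the piece. The resulting candidate lies inside the piece and contains all its positive examples.

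So $S^+$ has a cover by at most $kQ$ candidates. The greedy cover therefore uses at most $t=\lceil kQ\ln\ell\rceil+1$.

We finish with the compression argument of [15]. The output is specified by a list of at most $t$ items, each consisting of a set $U$ and $m$ sample indices. There are at most $(Q\ell^m+1)^t$ such lists. For a fixed list, the hypothesis is independent of the examples that the list does not name. Hence the probability that some list specifies a consistent hypothesis of error above $\epsilon$ is at most
$$(Q\ell^m+1)^t\,e^{-\epsilon(\ell-mt)}.$$
This is at most $\delta/3$ for all $\ell$ above a threshold of order $\tilde O((kQ+\log(1/\delta))/\epsilon)$, which proves part 2.

The analysis of Phase 2 does not use Phase 1. Running Phase 2 alone proves the last assertion of the theorem. □

### 5.3 An Occam Algorithm for Linear Sets of Dimension at Most 4

**Theorem 5.2** *Let $m\le4$. Suppose a sample is consistent with a linear basis whose entries are all at most $a$. Then a consistent linear basis of size $a^{O(1)}$ can be found in time polynomial in $a$ and the binary length of the sample.*

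There are only $2^{a^{O(1)}}$ possible outputs. By Occam's razor [4], the algorithm is therefore a proper polynomial learner, even from binary examples.

The plan is to enclose the positive examples in a cone and choose a period along each extreme ray. We then shorten the examples by subtracting periods. Periods of rays on a common face must be compatible, and planarity lets us arrange this.

#### 5.3.1 The Constraint System

We try every offset $b\in[0,a]^m$ for which $P=S^+-b$ lies in $\mathbb N^m$. The points of $S^--b$ are now called negative. We show that the procedure succeeds for the true offset, and that any output it produces is consistent.

Let $\Phi$ be the set of forms in $\mathcal F(a)$ that are nonnegative on $P$, and let
$$K=\{x\in\mathbb R^m\mid\phi(x)\ge0\text{ for all }\phi\in\Phi\}.$$
This cone contains $P$ and lies in the nonnegative orthant. It is generated by the set $R$ of primitive integer vectors on its extreme rays. By Cramer's rule, $R\subseteq[0,\rho]^m$ with $\rho=\Delta(\Delta(a))$.

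The span of each face of $K$ is the common kernel of at most $m$ forms of $\Phi$. So all faces, including $\{0\}$ and $K$, can be listed in polynomial time. Put
$$A=\Delta(a)\rho,\qquad B=T(A)\,\Delta(a)\,mA .$$
Note that $0\le\phi(r)\le mA$ for $\phi\in\Phi$ and $r\in R$.

For $x\in K$, let $F(x)$ be the smallest face containing all $r\in R$ with $x-Br\in K$. For every $\phi\in\Phi$,
$$\phi(x)\ge B\ \text{ if $\phi$ does not vanish on }F(x),\qquad \phi(x)\le|R|BmA\ \text{ if it does}. \tag{2}$$
In the first case, the face $K\cap\ker\phi$ omits some $r$ with $x-Br\in K$, so $\phi(x)\ge B\phi(r)\ge B$. In the second case, write $x=\sum_r\lambda_rr$ with $\lambda\ge0$, and note that $\lambda_r<B$ for $r\notin F(x)$.

Call a lattice $\Lambda$ *admissible* for a face $F$ if

* $\Lambda$ has the same span as $F$ and has a basis in $[0,mA]^m$, and
* no negative point $x\in K$ with $F(x)=F$ lies in $\langle P\rangle+\Lambda$.

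**Lemma 5.3** *The admissible lattices of every face can be listed in polynomial time.*

**Proof.** There are polynomially many bases to try. It suffices to decide whether $x\in\langle P\rangle+\Lambda$ when $F(x)=F$.

Choose at most $m$ forms of $\Phi$ with common kernel $\operatorname{span}F$. Suppose $x\in p_1+\dots+p_t+\Lambda$ with all $p_i\in P$. By (2), these forms take values between $0$ and $|R|BmA$ on every partial sum. By (F4), the integer points with such values fill at most $(|R|BmA+1)^m\Delta(mA)$ cosets of $\Lambda$. A graph search among these cosets, starting from $\Lambda$ and taking steps from $P$, decides the question. □

Let $\Gamma$ be the bipartite graph with a node for each $r\in R$, a node for each face $F$, and an edge whenever $r\in F$. A *solution* of a subgraph assigns an integer $1\le d_r\le\Delta(a)$ to each of its ray nodes and an admissible lattice $\Lambda_F$ to each of its face nodes, so that $d_rr\in\Lambda_F$ on each of its edges.

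**Lemma 5.4** *If $(b;V)$ is consistent with the sample and $V\subseteq[0,a]^m$, then the graph $\Gamma$ for this $b$ has a solution.*

**Proof.** Every form of $\mathcal F(a)$ that is nonnegative on $V$ belongs to $\Phi$. Thus $K\subseteq\operatorname{cone}(V)$ by (F1). By (F2), choose $d_r\le\Delta(a)$ with $d_rr\in\langle V\rangle$. The set $V'=V\cup\{d_rr\mid r\in R\}$ lies in $[0,A]^m$ and generates $\langle V\rangle$.

Let $\Lambda_F$ be generated by the vectors $d_rr$ with $r\in F$. It has the required span, and it has a small basis by (F4).

Let $x\in K$ with $F(x)=F$, and let $r\in R\cap F$. For each $\phi\in\Phi$, either $\phi(r)=0$, or (2) gives $\phi(x)\ge B\ge T(A)\phi(d_rr)$. Hence
$$x-T(A)d_rr\in K\subseteq\operatorname{cone}(V').$$
If $x\in\langle P\rangle+\Lambda_F$, then Lemma 5.1, applied to $V'$, gives $x\in\langle V\rangle$. So $x$ is not negative, and $\Lambda_F$ is admissible. □

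We need not find a solution of $\Gamma$ itself, because polynomially larger periods are good enough. The next proof adapts Baker's layering technique [3]. It is the only place where $m\le4$ is used.

**Lemma 5.5** *Suppose $\Gamma$ has a solution. Then in polynomial time we can find admissible lattices $\Lambda_F$ and integers $1\le d_r\le\Delta(a)^3$ such that $d_rr\in\Lambda_F$ whenever $r\in F$.*

**Proof.** The case $K=\{0\}$ is trivial. Otherwise, let $\Gamma'$ be $\Gamma$ without the node $K$. We claim that $\Gamma'$ is planar.

The node $\{0\}$ is isolated, and the nodes of one-dimensional faces are leaves, so these may be ignored. A cross-section of $K$ is a polytope of dimension at most 3. If its dimension is 3, the remaining graph is a subgraph of the barycentric subdivision of its boundary sphere. If its dimension is smaller, the remaining graph is a cycle or has no edges. This proves the claim.

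In each component of $\Gamma'$ other than $\{0\}$, form the breadth-first layers from a ray node. Faces occupy the odd layers. For each odd $i$, take the subgraph induced by layers $i-1$, $i$ and $i+1$. Contracting all earlier layers to one vertex and deleting all later ones exhibits it as a subgraph of a planar graph of radius at most 3. A planar graph of radius $h$ has treewidth at most $3h+1$ [19], so this subgraph has treewidth at most 10.

To these subgraphs add the isolated node $\{0\}$ and the star of $\Gamma$ centered at $K$. Each subgraph in the collection has a solution. Binary constraint systems of bounded treewidth with explicitly listed domains are solvable in polynomial time [8]. So we can solve each subgraph separately.

Every face node belongs to exactly one of these subgraphs, which contains all its edges. Keep the lattice assigned there. Every ray node belongs to at most three of them. Let $d_r$ be the product of the values it receives. A lattice is closed under integer multiples, so all constraints hold. □

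#### 5.3.2 Proof of Theorem 5.2

Take $d_r$ and $\Lambda_F$ from Lemma 5.5. Abandon the offset if one of the subgraphs has no solution. By Lemma 5.4, the true offset is not abandoned.

For each $p\in P$, compute a rational representation $p=\sum_r\lambda_rr$ with $\lambda\ge0$. If $\lambda_r<B$, let $n_r=0$. Otherwise let $n_r$ be the largest integer with $\lambda_r-n_rBd_r\ge B$. Put
$$p'=p-\sum_rn_rBd_r\,r,\qquad G=\{p'\mid p\in P\}\cup\{Bd_rr\mid r\in R\}.$$
We output $(b;G)$.

Each $p'$ is an integer vector, and is a combination of $R$ with coefficients between $0$ and $B+Bd_r$. So $G$ is a subset of a box of side $a^{O(1)}$, and its size is $a^{O(1)}$. By construction $P\subseteq\langle G\rangle$.

Consider the following property of a point $x$:
$$x\in K\quad\text{and}\quad x\in\langle P\rangle+\mathbb Z\{d_rr\mid r\in R,\ x-Br\in K\}.$$
It holds for $0$ and for each $Bd_rr$. It holds for each $p'$, because $n_r>0$ implies $p'-Br\in K$. It is preserved by addition, because $K+K=K$.

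Thus every $x\in\langle G\rangle$ lies in $K$ and in $\langle P\rangle+\Lambda_{F(x)}$. By admissibility, $x$ is not negative. So the output is consistent. □

### 5.4 Hardness of the Minimal Consistent Linear Set Problem

**Theorem 5.3** *Let $m\ge5$.*

1. *For every constant $c\ge1$, given a sample and an integer $s$ in unary, it is NP-hard to distinguish two cases: some consistent linear basis has size at most $s$, or no consistent linear basis has at most $s^c$ nonzero generators.*
2. *Unless $RP=NP$, there is no proper polynomial learner for $LB(m,\mathrm{unary})$ whose hypotheses, on distributions supported in $[0,X]^m$, have a number of generators polynomial in $s$, $1/\epsilon$, $1/\delta$ and $\log X$.*

Part 2 excludes Occam algorithms. It also excludes proper learners that run in polynomial time on binary examples, whichever encoding they use for the linear basis.

It suffices to treat $m=5$. In higher dimensions we pad the examples with zeros. Generators with a nonzero extra coordinate are then of no use in representing any example.

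#### 5.4.1 The Transformation

An instance of Label Cover over an alphabet $\Sigma$ is a graph on $\{1,\dots,n\}$ with a relation $\pi_{ij}\subseteq\Sigma^2$ on each edge $ij$. A labeling $\sigma$ satisfies the edge if $(\sigma(i),\sigma(j))\in\pi_{ij}$. For every $\gamma>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\gamma$ of the edges [2, 18].

Fix an integer $c\ge1$ and take $\gamma<(5c)^{-2}$. By adding isolated vertices we may assume that $n$ is large in terms of $c$ and $\Sigma$. Choose distinct primes $q_\alpha\in(n,2n]$ for $\alpha\in\Sigma$. For $I\subseteq\Sigma$ put $q_I=\prod_{\alpha\in I}q_\alpha$.

We use the cone over a cyclic polytope:
$$r_i=(1,i,i^2,i^3,i^4),\qquad C=\operatorname{cone}(r_1,\dots,r_n).$$
There are integer linear forms $\phi_i$ and $\phi_{ij}$ with
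$$\phi_i(r_l)=(l-i)^2,\qquad\phi_{ij}(r_l)=(l-i)^2(l-j)^2\qquad\text{for all }l.$$
Let $w_i=r_{i'}+r_{i''}$, where $i'$ and $i''$ are the two other indices nearest to $i$. Then $\phi_i(w_i)\le5$.

Any five of the $r_i$ are independent, so each facet $F$ of $C$ contains exactly four of them. Let $f_F$ be the sum of these four, and let $r_F$ be any $r_i$ outside $F$. Put $Y=4(n^c+1)^5$.

The **positive examples** are $0$, the points $q_\Sigma r_i$, and the points of the segments
$$W_i=\{w_i+tr_i\mid t=1,\dots,Y\}.$$

Let $A$ be the largest entry of a positive example. Let $z$ be the least power of two with $z\ge5\Delta(A)(T(A)+1)A$. The **negative examples** are

* $y_F=zf_F-r_F$, for each facet $F$;
* $z(q_Ir_i+q_Jr_j)$, for each edge $ij$ and all $I,J\subseteq\Sigma$ with $(I\times J)\cap\pi_{ij}=\emptyset$.

All these points lie in $\mathbb N^5$. Since $c$ and $\Sigma$ are fixed, the sample can be written in unary in polynomial time.

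Say that a linear basis *nearly fits* the sample if it contains more than half of each $W_i$ and classifies every other example correctly.

**Lemma 5.6**

1. *If the instance is satisfiable, some consistent linear basis has size at most $n^8$.*
2. *If a linear basis with at most $n^c$ generators nearly fits the sample, then some labeling satisfies at least a fraction $(5c)^{-2}$ of the edges.*

**Proof.** (1) Let $\sigma$ satisfy all edges. Take offset $0$ and, for each $i$, the generators $q_{\sigma(i)}r_i$ and $w_i+tr_i$ for $1\le t\le2n$. The size is $O(n^7)$, and all positive examples are generated. The linear set lies in $C$, so it contains no $y_F$.

A representation of $z(q_Ir_i+q_Jr_j)$ can use only generators on which $\phi_{ij}$ vanishes. Each $w_l+tr_l$ involves three distinct rays, so only $q_{\sigma(i)}r_i$ and $q_{\sigma(j)}r_j$ qualify. This forces $q_{\sigma(i)}\mid zq_I$ and $q_{\sigma(j)}\mid zq_J$. Then $(\sigma(i),\sigma(j))\in(I\times J)\cap\pi_{ij}$. So no negative example is generated.

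(2) The offset is $0$, since $0$ is a positive example. Delete all generators with an entry above $A$. This loses no positive example. Let $V$ be the remaining generators and put $M=\langle V\rangle$.

Since $q_\Sigma r_i\in M$, we have $C\subseteq\operatorname{cone}(V)$. Since $M$ contains two consecutive points of $W_i$, we have $r_i\in\mathbb ZV$ for all $i$.

*Step 1: $V\subseteq C$.* Suppose that $g\in V$ violates the inequality of a facet $F$. Let $\phi$ be a form that is nonnegative on $V$, and hence on $C$. If $\phi(f_F)=0$, then $\phi$ vanishes on $F$ and is a multiple of the facet form. The facet form has opposite signs at $g$ and $r_F$, so $\phi=0$.

Thus every nonzero $\phi\in\mathcal F(A)$ that is nonnegative on $V$ has $\phi(f_F)\ge1$. For each $v\in V$ it follows that
$$\phi(y_F-T(A)v)\ge z-5\Delta(A)\big(A+T(A)A\big)\ge0 .$$
Also $y_F\in\mathbb ZV$. By (F1) and Lemma 5.1 with $U=V$, we get $y_F\in M$. This contradicts the label of $y_F$.

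*Step 2: each ray determines a short list of labels.* Let $M_i=\{t\in\mathbb N\mid tr_i\in M\}$. Since $q_\Sigma\in M_i$, the greatest common divisor of $M_i$ equals $q_{I_i}$ for some $I_i\subseteq\Sigma$.

By Step 1, each generator $v$ is either an integer multiple of $r_i$ or satisfies $\phi_i(v)\ge1$. So each point of $W_i\cap M$ is a sum of at most five generators and a point of $M_ir_i$. The values $t$ with $w_i+tr_i\in M$ therefore lie in at most $(n^c+1)^5=Y/4$ residue classes modulo $q_{I_i}$.

More than $Y/2$ such values lie in $\{1,\dots,Y\}$, so two of them are congruent. Hence $q_{I_i}<Y\le n^{5c+1}$, which gives $|I_i|\le5c$.

*Step 3: the lists satisfy every edge.* By Step 1, $M_i$ is generated by the integers $t$ with $tr_i\in V$, and these are at most $A$. By the classical bound on the conductor, $M_i$ contains every multiple of its greatest common divisor that is at least $A^2$. In particular $zq_{I_i}\in M_i$.

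For each edge $ij$, the point $z(q_{I_i}r_i+q_{I_j}r_j)$ therefore lies in $M$ and is not a negative example. So $I_i\times I_j$ meets $\pi_{ij}$. Label each non-isolated vertex $i$ independently and uniformly from $I_i$. Each edge is satisfied with probability at least $(5c)^{-2}$. □

#### 5.4.2 Proof of Theorem 5.3

Part 1 follows from Lemma 5.6 with $s=n^8$ and with $8\lceil c\rceil$ in place of $c$.

For part 2 we use the method of Pitt and Valiant [16]. Suppose a learner outputs at most $(s\epsilon^{-1}\delta^{-1}\log(X+2))^e$ generators, for some integer $e\ge1$. Apply the transformation with $c=15e$.

Regard each segment $W_i$, and each other example, as one item. There are at most $n^5$ items. Let $D$ choose an item uniformly, and then a uniform point of that item. Run the learner, within its time bound, with $s=n^8$, $\epsilon=n^{-6}$ and $\delta=1/3$. Accept if its output has at most $n^c$ generators and nearly fits the sample. This test takes polynomial time, by dynamic programming over $[0,X]^5$.

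Suppose the instance is satisfiable. With probability at least $2/3$, the output has error at most $n^{-6}$, and so nearly fits. Since $X=n^{O(1)}$, we have $3\log(X+2)\le n$ for large $n$. So the output has at most $n^{15e}$ generators, and we accept.

If no labeling satisfies more than a fraction $\gamma$ of the edges, Lemma 5.6(2) shows that we never accept. Hence $NP\subseteq RP$. □

### 5.5 Unions of Two Linear Sets

**Theorem 5.4** *Let $m\ge1$ and $k\ge2$ be fixed. Unless $RP=NP$, unions of two linear sets in unary are not polynomially learnable by unions of $k$ linear sets.*

**Proof.** By padding with zeros, it suffices to treat $m=1$. We adapt Abe's vertex numbers [1, Section 5.3] from graphs to hypergraphs. Dinur, Regev and Smyth [7] proved that it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $k$-colorable.

Given a 3-uniform hypergraph on $\{1,\dots,n\}$, put
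$$u=4n^3,\qquad t_i=4u^3+i^3u^2+i^2u+i .$$
Then $4u^3<t_i<5u^3$. So a sum of two or three vertex numbers cannot equal a sum with a different number of terms. Its three lowest digits in base $u$ are the first three power sums of the indices. Hence the sum determines the multiset of indices.

The positive examples are the $t_i$. The negative examples are all other integers from $1$ to $6u^3$, together with $t_i+t_j+t_l$ for each hyperedge $\{i,j,l\}$.

A proper 2-coloring gives a consistent union of two linear sets of polynomial size. Each has offset $0$ and is generated by the vertex numbers of one color.

Conversely, suppose a linear set avoids the negative examples and contains the three numbers of a hyperedge. Its offset is then $0$ or some $t_p$. If it is $0$, the set contains the sum of the three numbers, which is a negative example. If it is $t_p$, the set contains some $t_i>t_p$, and hence $2t_i-t_p$. This integer lies between $1$ and $6u^3$. It is not a vertex number, by the uniqueness of sums, so it too is a negative example. Both cases are impossible. Thus any consistent union of $k$ linear sets yields a proper $k$-coloring.

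Now run the supposed learner on the uniform distribution over the sample, with $\epsilon$ below the weight of one example and $\delta=1/3$. Accept if the output is a consistent union of at most $k$ linear sets. This solves the problem of [7] in randomized polynomial time with one-sided error. □

## 6 Open Problems

We do not know the least exponent of $a$ that a polynomial-time proper learner can attain in Theorem 5.1. We also do not know how fast the number of linear sets in a hypothesis must grow when the target is a union of two. Theorem 5.4 shows that it is unbounded, and Theorem 5.1 gives a polynomial upper bound.

## References

[1] N. Abe. *Polynomial Learnability of Semilinear Sets.* Technical Report MS-CIS-89-25, University of Pennsylvania, 1989.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

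[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36, 1989.

[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

[7] I. Dinur, O. Regev, and C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, 25, 2005.

[8] E. C. Freuder. Complexity of k-tree structured constraint satisfaction problems. In *Proc. AAAI*, 1990.

[9] Z. Gao, H. U. Simon, and S. Zilles. On the teaching complexity of linear sets. In *Proc. ALT*, 2015.

[10] E. González, M. Hermo, and A. Lin. Learning unions of intersecting affine modules in one dimension with queries. In *Proc. ISSAC*, 2026. arXiv:2606.29075.

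[11] D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM J. Computing*, 21, 1992.

[12] R. Hemmecke, A. Takemura, and R. Yoshida. Computing holes in semi-groups and its applications to transportation problems. arXiv:math/0607599.

[13] L. Katthän. Non-normal affine monoids. arXiv:1209.6258.

[14] E. Kopczyński and A. W. To. Parikh images of grammars: complexity and applications. In *Proc. LICS*, 2010.

[15] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[16] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *J. ACM*, 35, 1988.

[17] L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *J. ACM*, 40, 1993.

[18] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27, 1998.

[19] N. Robertson and P. D. Seymour. Graph minors III: Planar tree-width. *J. Combinatorial Theory, Series B*, 36, 1984.

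[20] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969.

[21] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[22] A. W. To. Parikh images of regular languages: complexity and applications. arXiv:1002.1464, 2010.

[23] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27, 1984.
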